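# Characterizing complete classes of recursive functions by counting mind changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber, Papazian, Smith and Wiehagen proved that a learnable class of recursive functions is complete for learning in the limit iff it contains a recursively enumerable dense subclass. We give a short proof of this theorem. On a dense class, the enumeration learner can be made to change its mind any prescribed number of times, and this number can carry the final hypothesis of any other learner. The same reduction yields the characterizations for learning with anomalies. A short direct argument covers learning with a bounded number of mind changes.

## 1. Introduction

In Gold's model of inductive inference [4], a machine reads the values of a recursive function and must eventually settle on a program for it. Freivalds, Kinber and Smith [3] proposed to compare such learning problems by reductions. One operator transforms the function to be learned, and a second transforms hypotheses back. A learnable class is complete if every learnable class reduces to it.

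The central result of Jain, Kinber, Papazian, Smith and Wiehagen [6] is that a learnable class is complete iff it contains a recursively enumerable (r.e.) subclass without isolated points. Such a subclass is called dense. They also prove versions for learning with anomalies, and state one for bounded mind changes whose proof is left to the report [8]. Related characterizations are known for language learning [7] and uniform learning [10]; see also the survey [5].

The hard direction in [6] starts from the completeness of the functions of finite support, proved in [3]. It embeds this class in the dense class, using one-one numberings of both. Each function is compared with its most similar predecessor and given an image that is unused and close enough to that predecessor's image. The second operator inverts the embedding. For anomalies, two further completeness theorems are proved first, by majority coding and by coding along prime powers.

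Our proof needs no previously known complete class, no one-one numbering and no embedding to invert. Consider the learner that always conjectures the first function in the dense class consistent with the data. By supplying data, we can always either confirm its conjecture or force exactly one more mind change. So we can steer the *number* of its mind changes. The first operator raises this number until it codes the hypothesis to be transmitted. The second operator counts.

Several ingredients are not new. The learner is Gold's identification by enumeration [4]. That density rules out a bound on mind changes is remarked in [6, Section 5], and transmitting a learner's hypotheses through the reduced function goes back to [3]. Coding a limit by a nondecreasing counter is a familiar device in computation with finitely many mind changes (see [1] for that setting). The necessity arguments and our four lemmas adapt those of [6], and all are proved here. Our contribution is to use the mind change count itself as the code, which we have not seen done for this theorem.

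Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats anomalies and bounded mind changes. The complete classes of [3,6] are obtained as corollaries in Section 5, and Section 6 concludes.

## 2. Preliminary definitions and notation

Let $R$ be the set of total recursive functions on $\mathbb N$, and let $\varphi$ be an acceptable programming system [9]. Let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function, so that $i\le\langle i,n\rangle$. We identify functions with their sequences of values and put $f^n=(f(0),\dots,f(n))$. We write $\sqsubseteq$ for the prefix relation and $|\sigma|$ for the length of $\sigma$. The distance $dist(f,g)$ is the number of arguments at which $f$ and $g$ differ, where an undefined value differs from every number.

A class $V\subseteq R$ is *r.e.* if $V=\{v_i\mid i\in\mathbb N\}$ with $v_i(x)$ recursive in $(i,x)$. Then $v$ is a *numbering* of $V$; repetitions are allowed. A *$V$-segment* is a finite, possibly empty, prefix of a member of $V$. A function $f$ is an *accumulation point* of $V$ if every $f^n$ has an extension in $V\setminus\{f\}$. In that case every $f^n$ has infinitely many extensions in $V$. A nonempty class is *dense* if each of its members is an accumulation point of it.

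For $a\in\mathbb N\cup\{*\}$, we read $d\le *$ as "$d$ is finite". A sequence of programs is *$EX^a$-admissible* for $f$ if it converges to some $p$ with $dist(\varphi_p,f)\le a$. A class $W\subseteq R$ belongs to $EX^a$ if there is a machine $\mathtt M$ such that $\mathtt M(f)=(\mathtt M(f^n))_{n\in\mathbb N}$ is $EX^a$-admissible for every $f\in W$. We write $EX$ for $EX^0$. In the type $EX_m$, the machine may begin with finitely many symbols "?". It must then output an $EX$-admissible sequence that changes its value at most $m$ times [2]. Every r.e. class is in $EX$: conjecture a fixed program for the first of $v_0,\dots,v_n$ that extends $f^n$, if there is one [4].

A *recursive operator* is an effective, monotone map on partial functions for which each output value depends on finitely many input values [9]. Any algorithm that reads one sequence and prints another, never retracting a value, defines such an operator.

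**Definition 2.1** [3,6]. A class $W$ is *$EX^a$-reducible* to $U$ if there are recursive operators $\Theta$ and $\Xi$ such that, for every $f\in W$,

1. $\Theta(f)\in U$, and
2. $\Xi$ maps every $EX^a$-admissible sequence for $\Theta(f)$ to an $EX^a$-admissible sequence for $f$.

A class $U\in EX^a$ is *$EX^a$-complete* if every class in $EX^a$ is $EX^a$-reducible to it. A class $U\in EX_m$ is *$EX$-complete for $EX_m$* if every class in $EX_m$ is $EX$-reducible to it.

We use the class $PER$ of periodic functions $\alpha\alpha\alpha\cdots$, where $\alpha$ is finite and nonempty. It is r.e. It is dense, since repeating $\sigma0$ and repeating $\sigma1$ give two different extensions of $\sigma$. Two distinct periodic functions have a common period, so their distance is infinite.

We record two routine facts.

**Lemma 2.1.** *Let a recursive operator $\Theta$ map $W\subseteq R$ injectively into $R$, and let $X\subseteq W$. If $X$ is r.e., so is $\Theta(X)$. If $f\in W$ is an accumulation point of $X$, then $\Theta(f)$ is an accumulation point of $\Theta(X)$.*

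**Proof.** Applying $\Theta$ to a numbering of $X$ gives a numbering of $\Theta(X)$. Each segment $\Theta(f)^n$ is determined by some $f^t$. If $g\in X\setminus\{f\}$ extends $f^t$, then $\Theta(g)$ extends $\Theta(f)^n$ and differs from $\Theta(f)$. □

**Lemma 2.2.** *Let $v$ be a numbering of $V$. Some recursive operator maps every $EX$-admissible sequence for any $g\in V$ to a sequence converging to a $v$-index of $g$.*

**Proof.** On input $j_0,j_1,\dots$, let $D_n(i)$ be the number of $x\le n$ such that $\varphi_{j_n}(x)$ halts within $n$ steps with a value other than $v_i(x)$. At step $n$, output the least $i\le n$ with $D_n(i)=0$, or $0$ if there is none. For fixed $i$ and all large $n$, we have $D_n(i)=0$ iff $v_i=g$. Hence the output converges to the least $v$-index of $g$. □

## 3. Characterization of $EX$-complete classes

**Theorem 3.1** [6, Theorem 4.1]. *A class $U\in EX$ is $EX$-complete iff it contains an r.e. dense subclass.*

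**Proof.** Necessity: Let $\Theta$ and $\Xi$ reduce $PER$ to $U$. Suppose $f,g\in PER$ and $\Theta(f)=\Theta(g)$. Then $\Xi$ maps an admissible sequence for this function to one that is admissible for both $f$ and $g$, so $f=g$. By Lemma 2.1, $\Theta(PER)\subseteq U$ is r.e. and dense.

Sufficiency: Let $V\subseteq U$ be dense, with numbering $v$. For a $V$-segment $\sigma$, put

$$\mathtt E(\sigma)=\min\{i\mid \sigma\sqsubseteq v_i\}.$$

Let $c(\sigma)$ be the number of times the value of $\mathtt E$ changes along the prefixes of $\sigma$. Both $\mathtt E$ and $c$ are computable on $V$-segments, and neither changes as long as $\sigma$ is extended along $v_{\mathtt E(\sigma)}$. Thus there are two effective ways to extend $\sigma$ to a longer $V$-segment.

- *Confirm.* Append the next value of $v_{\mathtt E(\sigma)}$. This leaves $\mathtt E$ and $c$ unchanged.
- *Refute.* Search for a function in $V$ that extends $\sigma$ and differs from $v_{\mathtt E(\sigma)}$; one exists by density. Append its values up to and including the first difference. This raises $c$ by exactly one.

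Fix a recursive function $r$ that takes every value infinitely often, say $r(\langle p,t\rangle)=p$. Let $W\in EX$ be learned by $\mathtt M$. On input $f$, start with the empty segment $\sigma_0$, and obtain $\sigma_{n+1}$ from $\sigma_n$ by the rule

$$\text{confirm if } r(c(\sigma_n))=\mathtt M(f^n),\quad\text{and refute otherwise.}$$

Setting $\Theta(f)=\bigcup_n\sigma_n$ defines a recursive operator.

**Claim.** If $\mathtt M(f)$ converges to $p$, then $\Theta(f)\in V$, and $r(c(\Theta(f)^n))=p$ for all large $n$.

**Proof of Claim.** After $\mathtt M$ has converged, every step with $r(c(\sigma_n))\ne p$ raises $c$ by one. Since $r$ takes the value $p$ infinitely often, we reach a step $s$, after convergence, with $r(c(\sigma_s))=p$. From then on every step confirms. So $\Theta(f)=v_{\mathtt E(\sigma_s)}$, and the count stays at $c(\sigma_s)$. □

Given an admissible sequence for $\Theta(f)$, where $f\in W$, the operator $\Xi$ computes indices $i_0,i_1,\dots$ by Lemma 2.2 and outputs

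$$r\big(c((v_{i_n})^n)\big),\qquad n=0,1,2,\dots$$

For large $n$ we have $v_{i_n}=\Theta(f)$. By the Claim, the output converges to the limit of $\mathtt M(f)$, which is a program for $f$. Hence $W$ is $EX$-reducible to $U$. □

## 4. Characterizations for anomalies and bounded mind changes

The Claim uses only that $\mathtt M$ converges, not that its limit is correct. To allow anomalies, it therefore suffices to make Lemma 2.2 tolerate errors. Put $2*=*$, and call a class *$a$-separated* if no two distinct members have distance $\le 2a$. In particular, $*$-separated means that distinct members have infinite distance.

**Lemma 4.1.** *For $a\in\mathbb N$, every r.e. dense class $V$ has an r.e. dense $a$-separated subclass.*

**Proof.** Let $\sigma$ be a $V$-segment and let $h\in R$. Two distinct members of $V$ extend $\sigma$, and where they first differ, one of them differs from $h$. So $\sigma$ extends to a $V$-segment having an additional disagreement with $h$. By iteration, $\sigma$ extends to a member of $V$ at distance greater than $2a$ from each of finitely many given functions. Such a member can be found by search, since finitely many values witness these conditions.

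Take any $h_0\in V$. For $s=\langle i,n\rangle$, find $h_{s+1}\in V$ that extends $(h_i)^n$ and has distance greater than $2a$ from each of $h_0,\dots,h_s$. The class $\{h_s\mid s\in\mathbb N\}$ is r.e., dense and $a$-separated. □

**Lemma 4.2.** *Let $a\in\mathbb N\cup\{*\}$. If $V$ is $a$-separated, then Lemma 2.2 also holds for $EX^a$-admissible sequences.*

**Proof.** Define $D_n$ as before. At step $n$, find the least $\langle i,b\rangle\le n$ with $D_n(i)\le b\le a$ and output $i$. Output $0$ if there is no such pair.

Let $j$ be the limit of the input, and let $D(i)$ be the number of arguments at which $\varphi_j$ is defined and differs from $v_i$. For a fixed pair $\langle i,b\rangle$ and all large $n$, we have $D_n(i)\le b$ iff $D(i)\le b$. Some pair satisfies $D(i)\le b\le a$: take an index $i$ of $g$ and $b=dist(\varphi_j,g)$. So the pairs found converge to the least such pair $\langle i,b\rangle$.

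Wherever $v_i$ differs from $g$, either $\varphi_j$ differs from $g$ or the argument is counted in $D(i)$. Thus $dist(v_i,g)\le dist(\varphi_j,g)+b\le 2a$, and $v_i=g$ by separation. □

**Theorem 4.1** [6, Theorems 4.2 and 4.3].

1. *For $a\in\mathbb N$, a class $U\in EX^a$ is $EX^a$-complete iff it contains an r.e. dense subclass.*
2. *A class $U\in EX^*$ is $EX^*$-complete iff it contains an r.e. dense subclass whose distinct members have infinite distance.*

**Proof.** Let $a\in\mathbb N\cup\{*\}$.

Necessity: Let $\Theta$ and $\Xi$ witness that $PER$ is $EX^a$-reducible to $U$. Suppose $f,g\in PER$ and $dist(\Theta(f),\Theta(g))\le a$. A sequence converging to a program for $\Theta(f)$ is $EX^a$-admissible for both $\Theta(f)$ and $\Theta(g)$. Its image under $\Xi$ is therefore $EX^a$-admissible for both $f$ and $g$. So $dist(f,g)$ is finite, which gives $f=g$. Thus $\Theta$ is injective on $PER$, and for $a=*$ distinct images have infinite distance. By Lemma 2.1, $\Theta(PER)$ is the required subclass.

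Sufficiency: The class $U$ contains an r.e. dense $a$-separated class $V$, by Lemma 4.1 if $a\in\mathbb N$ and by hypothesis if $a=*$. Let $W\in EX^a$ be learned by $\mathtt M$. Use the operators of Theorem 3.1, with Lemma 4.2 in place of Lemma 2.2. Again $\Theta(f)\in V$ for every $f\in W$, and the output of $\Xi$ converges to the limit of $\mathtt M(f)$. □

We turn to bounded mind changes. Following [6], a class is *r.e. $m$-dense* if it is the union of pairwise disjoint infinite r.e. classes $V_0,\dots,V_m$ such that, for $k<m$, every member of $V_k$ is an accumulation point of $V_{k+1}$.

For example, let $F_k$ consist of the functions with exactly $k+1$ nonzero values. Then $FINSUP_m=F_0\cup\dots\cup F_m$ is r.e. $m$-dense. It belongs to $EX_m$: output "?" until a nonzero value appears, and at each nonzero value conjecture that only zeros follow.

Here a bounded count cannot carry an arbitrary program. We instead attach programs to unused functions, borrowing the choice of a close but unused function from the proof of [6, Theorem 4.1]. We have not seen the proof in [8], which may be similar.

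**Theorem 4.2** [6, Theorem 4.4]. *For $m\in\mathbb N$, a class $U\in EX_m$ is $EX$-complete for $EX_m$ iff it contains an r.e. $m$-dense subclass.*

**Proof.** Necessity: Let $\Theta$ and $\Xi$ reduce $FINSUP_m$ to $U$. As in Theorem 3.1, $\Theta$ is injective on $FINSUP_m$. By Lemma 2.1, the classes $\Theta(F_0),\dots,\Theta(F_m)$ form an r.e. $m$-dense subclass of $U$.

Sufficiency: Let $V_0,\dots,V_m\subseteq U$ be as in the definition. A *history* is a nonempty finite sequence $\tau$ of numbers whose value changes $k(\tau)\le m$ times. List the histories effectively, each after its nonempty proper prefixes. Going through the list, assign a function $g_\tau\in V_{k(\tau)}$ to each history $\tau=\rho p$, where $p$ is its last entry.

- If $\rho$ ends in $p$, put $g_\tau=g_\rho$.
- Otherwise, search for $g_\tau\in V_{k(\tau)}$ that differs from all functions assigned so far and, if $\rho$ is nonempty, agrees with $g_\rho$ on the arguments below $|\rho|$.

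The search succeeds, because $V_0$ is infinite and, for nonempty $\rho$, $g_\rho$ is an accumulation point of $V_{k(\rho)+1}$. By induction along the list, histories assigned the same function have the same last entry.

Let $W\in EX_m$ be learned by $\mathtt M$, and let $f\in W$. Let $p_0,p_1,\dots$ be the outputs of $\mathtt M$ on $f$ other than "?", and let $p$ be their limit. Put $\tau_n=p_0\cdots p_n$ and define

$$\Theta(f)(n)=g_{\tau_n}(n).$$

By construction, $g_{\tau_t}(n)=g_{\tau_n}(n)$ for all $t\ge n$, and $g_{\tau_t}$ stops changing once $\mathtt M$ has converged. Hence $\Theta(f)=g_\tau\in U$ for some history $\tau$ ending in $p$.

The operator $\Xi$ applies Lemma 2.2 to the numbering $(g_\tau)$ and outputs the last entry of each history it obtains. These histories converge to one that is assigned $\Theta(f)$. So the output converges to $p$. □

## 5. Natural examples of complete classes

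The completeness results on which the proofs in [6] rest now follow from the characterizations. Let $FINSUP$ be the class of functions with finitely many nonzero values. Let $QUASIFINSUP$ consist of the functions that vanish outside the powers $q,q^2,\dots$ of finitely many primes $q$ and that, along the powers of each prime, are either constant, or constant up to some point and zero afterwards.

**Corollary 5.1** [3,6]. *For all $a,m\in\mathbb N$, the class $FINSUP$ is $EX^a$-complete, $QUASIFINSUP$ is $EX^*$-complete, and $FINSUP_m$ is $EX$-complete for $EX_m$.*

**Proof.** The first two classes are r.e. and hence in $EX$, and $FINSUP$ is dense. The members of $QUASIFINSUP$ that are constant along the powers of each prime form an r.e. $*$-separated class. It is dense, since the value along the powers of a large prime can be changed. Theorem 4.1 gives the first two assertions, and Theorem 4.2 gives the third. □

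Theorem 4.1 also shows that the single class $PER$ is $EX^a$-complete for every $a\in\mathbb N\cup\{*\}$.

## 6. Conclusions

We have reproved all four characterizations of [6] from the definitions. For $EX$, $EX^a$ and $EX^*$, one rule gives the reduction: refute the enumeration learner until its mind change count codes the current hypothesis, and confirm it while it does.

The rule also shows why the two conditions in the theorem belong together. Density ensures that another mind change can always be forced. Recursive enumerability lets the first operator find that mind change and the second operator count it.
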